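\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\lestar}{\overset{\star}{\le}}
\newcommand{\gestar}{\overset{\star}{\ge}}

\title{A short convergence proof for the derivative-free optimizer NOWPAC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Augustin and
Marzouk for NOWPAC, a derivative-free trust region method for nonlinear
inequality constraints. The theorem states that the exact criticality measure
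tends to zero along the whole sequence of iterates. If it did not, some
accumulation point would admit a direction that decreases the objective and all
active constraints. We show that the iterates could then neither leave a
neighborhood of that point nor stall inside it. The proof uses only elementary
calculus and compactness, and it dispenses with several of the original
assumptions. We also show that the acceptance threshold must be positive, as
the original proof tacitly requires.
\end{abstract}

\section{Introduction}\label{sec:intro}

When an engineering design is assessed by a simulation code, both its
performance and its admissibility are often known only through function values.
An optimizer that keeps its designs admissible must then make progress along a
boundary that it sees only through inexact models. The algorithm NOWPAC
(Nonlinear Optimization With Path-Augmented Constraints) of Augustin and
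Marzouk \cite{AM} does so by adding an offset, the \emph{inner boundary path},
to its constraint models. The subject of this paper is the proof that this
algorithm converges.

The problems under consideration are
\begin{equation}\label{eq:problem}
\min f(x)\quad\text{s.t.}\quad c_i(x)\le 0,\quad i=1,\dots,r,
\end{equation}
with $f,c_i:\R^n\to\R$ and feasible set $X$. The main theorem of \cite{AM},
Theorem~4.8 there, asserts that a criticality measure $\A$, defined from the
exact functions, satisfies $\A[x_k]\to0$ along the iterates of NOWPAC.

The original proof, which is the only one known to us, extends the analyses of
Conn, Gould, Sartenaer, and Toint \cite{CGST} and of Conn, Scheinberg, and
Vicente \cite{CSV}. Most of its effort goes into comparing $\A$ with the
measure that the algorithm computes. This comparison involves four intermediate
measures, extensions of the models beyond the trust region, inner and outer
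approximations of the feasible set, continuity theorems from parametric
programming, and a geometric case analysis
\cite[Lemmas~4.2, A.3, A.4]{AM}. One then shows that the trust region radii
vanish, deduces criticality along a subsequence, and reaches the whole sequence
by interlacing two subsequences.

Several related methods have their own convergence theory. Conejo et al.\
\cite{Conejo} and Hough and Roberts \cite{HR} treat a convex feasible set that
is known exactly. Closest to the present work is the analysis of Larson,
Menickelly, and Zebiane \cite{LMZ}, who prove that the accumulation points of a
feasible method with modeled constraints are Fritz John points. Their Lemma~7
plays the same role as our Lemma~\ref{lem:accept}. Their result does not cover
NOWPAC: their method takes its steps and its criticality measure from
subproblems of Topkis--Veinott type, and it restores the radius to at least a
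fixed value after every accepted step.

The contribution of this paper is a proof of $\A[x_k]\to0$ in three short
lemmas. It never estimates the difference between two criticality measures, and
it needs neither the continuity of $\A$ nor the convergence of the radii. The
main observation is that the inner boundary path grows faster than any
quadratic near its center, so that a failure of $\A[x_k]\to0$ produces a
descent direction pointing \emph{strictly} into $X$. This one fixed direction
can be tested against all nearby models. The other ingredients are classical.
Such directions are the basis of the methods of Zoutendijk \cite{Z} and of
Topkis and Veinott \cite{TV}. Bounding the distance traveled by the decrease of
the objective is a standard device; see \cite[Theorem~4.6]{NW}, and see
\cite{AMA} for its use in trapping the iterates near an accumulation point. The
estimate of the acceptance ratio is standard as well, and the use of the offset
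to absorb the error of the constraint models is due to \cite[Lemma~4.3]{AM}.

All of our hypotheses are taken from \cite{AM}, with one necessary correction.
The parameter table there admits the acceptance threshold $\eta_0=0$, but the
proof of \cite[Lemma~4.7]{AM} needs $\eta_0>0$, and for $\eta_0=0$ the theorem
is false (Example~\ref{ex:eta}). We therefore take $\eta_0>0$.

Sections~\ref{sec:framework} and~\ref{sec:nowpac} recall the setting and the
algorithm. Section~\ref{sec:proof} contains the entire proof.
Section~\ref{sec:discussion} translates the result into multiplier conditions
and examines the hypotheses, and Section~\ref{sec:conclusions} concludes.

\section{The trust region framework}\label{sec:framework}

We write $B(x,\rho)$ for the closed Euclidean ball and
$I(x):=\{i: c_i(x)=0\}$ for the set of active constraints. The method starts
from a point $x_0\in X$ and a radius $\rho_0>0$. Iteration $k$ works with
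smooth models $m_k^f$ and $m_k^{c_i}$ on the trust region $B(x_k,\rho_k)$, and
we set $g_k^f:=\nabla m_k^f(x_k)$.

\begin{assumption}\label{ass:smooth}
The set $\mathcal L:=\{x\in X: f(x)\le f(x_0)\}$ is compact. On an open set
containing $\mathcal L$, the functions $f$ and $c_i$ are differentiable with
Lipschitz continuous gradients.
\end{assumption}

\begin{assumption}\label{ass:models}
There is a constant $\kappa>0$ such that for all $k$, all $i$, and all
$y\in B(x_k,\rho_k)$,
\[
|f(y)-m_k^f(y)|\le\kappa\rho_k^2,\qquad
|c_i(y)-m_k^{c_i}(y)|\le\kappa\rho_k^2,\qquad
\|\nabla f(x_k)-g_k^f\|\le\kappa\rho_k .
\]
\end{assumption}

Assumption~\ref{ass:smooth} is \cite[Assumption~2.2(a),(b)]{AM}, with
smoothness on a compact set understood in the usual way.
Assumption~\ref{ass:models} is part of the \emph{full linearity} of the models
\cite[(2.1)]{AM}. NOWPAC establishes full linearity whenever it builds or
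updates its models; see lines 1, 6, 12, 18, and 24 of
\cite[Algorithm~1]{AM} and the last paragraph of \cite[Section~3.2]{AM}.

\section{The algorithm NOWPAC}\label{sec:nowpac}

We collect the definitions from \cite{AM} in Section~\ref{sec:prelim}. In
Section~\ref{sec:algorithm} we state the algorithm and record the properties
that the proof will use.

\subsection{Preliminaries}\label{sec:prelim}

Given $\varepsilon_b>0$ and $0<p<1$, the inner boundary path is
\[
h(d):=\varepsilon_b\|d\|^\beta,\qquad \beta:=\frac{2}{1+p}.
\]
All that matters about the exponent is that $1<\beta<2$. Adding $h$ to the
exact constraints at $x\in X$, and to their models at $x_k$, gives the sets
\begin{align*}
X_x^{ibp}&:=\{x+d:\ \|d\|\le1,\ \ c_i(x+d)+h(d)\le0\text{ for all }i\},\\
D_k&:=\{d:\ \|d\|\le\rho_k,\ \ m_k^{c_i}(x_k+d)+h(d)\le0\text{ for all }i\}.
\end{align*}
Note that $x\in X_x^{ibp}$. The \emph{exact} and the \emph{approximated
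criticality measure} are
\[
\A[x]:=\Big|\inf_{x+d\in X_x^{ibp}}\ip{\nabla f(x)}{d}\Big|,
\qquad
\alpha_k:=\frac1{\rho_k}\Big|\min_{d\in D_k}\ip{g_k^f}{d}\Big| .
\]
The following two conditions are parts of \cite[Assumptions~3.1 and~3.2]{AM}.

\begin{assumption}\label{ass:convex}
The sets $X_{x_k}^{ibp}$ are convex.
\end{assumption}

\begin{assumption}\label{ass:step}
There is a constant $\mu_1>0$ such that every trial step $s_k$ satisfies
\[
s_k\in D_k\qquad\text{and}\qquad
m_k^f(x_k)-m_k^f(x_k+s_k)\ge\mu_1\alpha_k\rho_k .
\]
\end{assumption}

\subsection{The algorithm}\label{sec:algorithm}

The parameters satisfy $\varepsilon_c,\mu,q>0$, $0<\eta_0\le\eta_1<1$, and
$0<\omega,\gamma<1<\gamma_{inc}$. To \emph{reject with factor $\theta$} means
to set $x_{k+1}=x_k$ and $\rho_{k+1}=\theta\rho_k$, and to jump to
\texttt{STEP 6}. Iteration $k=0,1,\dots$ proceeds as follows.

\begin{description}
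\item[\normalfont\texttt{STEP 1.}] Reject with factor $\omega$ if
$\rho_k>\mu\alpha_k^{1/q}$ and, in addition, either
$\alpha_k\le\varepsilon_c$ or iteration $k-1$ was rejected in \texttt{STEP 1}.
\item[\normalfont\texttt{STEP 2.}] Choose $s_k$ according to
Assumption~\ref{ass:step}.
\item[\normalfont\texttt{STEP 3.}] Reject with factor $\gamma$ if
$x_k+s_k\notin X$.
\item[\normalfont\texttt{STEP 4.}] Reject with factor $\gamma$ if
$r_k<\eta_0$, where
\[
r_k:=\frac{f(x_k)-f(x_k+s_k)}{m_k^f(x_k)-m_k^f(x_k+s_k)}.
\]
\item[\normalfont\texttt{STEP 5.}] \emph{Accept}: set $x_{k+1}=x_k+s_k$. Set
$\rho_{k+1}=\gamma_{inc}\rho_k$ if $r_k\ge\eta_1$, and $\rho_{k+1}=\rho_k$
otherwise.
\item[\normalfont\texttt{STEP 6.}] Provide the models on
$B(x_{k+1},\rho_{k+1})$.
\end{description}

This is \cite[Algorithm~1]{AM} with a different numbering: as in \cite{HR},
each pass through an inner loop counts as an iteration. The renumbering only
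repeats terms of $\{x_k\}_k$, and it lets us include runs in which an inner
loop never ends. As in \cite{AM}, there is no stopping test, and $\alpha_k$ and
$s_k$ are assumed to exist whenever the algorithm calls for them.

An iteration that passes \texttt{STEP 1} has
$\alpha_k\ge\min\{\varepsilon_c,(\rho_k/\mu)^q\}>0$, so the denominator of
$r_k$ is positive. Thus every accepted iteration satisfies
\begin{equation}\label{eq:accepted}
\rho_{k+1}\ge\rho_k,\qquad
\alpha_k\ge\min\{\varepsilon_c,(\rho_k/\mu)^q\},\qquad
f(x_k)-f(x_{k+1})\ge\eta_0\mu_1\alpha_k\rho_k .
\end{equation}
In particular, $f(x_k)$ is nonincreasing, and by \texttt{STEP 3} all iterates
lie in $\mathcal L$.

\section{Convergence to first-order critical points}\label{sec:proof}

We call $v\in\R^n$ an \emph{inward descent direction} at $x\in\mathcal L$ if
\[
\ip{\nabla f(x)}{v}<0\qquad\text{and}\qquad
\ip{\nabla c_i(x)}{v}<0\quad\text{for all }i\in I(x).
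\]
In Section~\ref{sec:measure} we find such a direction at an accumulation point
if $\A[x_k]\not\to0$. In Section~\ref{sec:success} we show that iterations with
a small radius are accepted near that point, and in Section~\ref{sec:conv} we
derive a contradiction. Assumptions~\ref{ass:smooth}, \ref{ass:models},
and~\ref{ass:step} are in force throughout.

\subsection{The criticality measure}\label{sec:measure}

We need only one property of $\A$.

\begin{lemma}\label{lem:direction}
Let Assumption~\ref{ass:convex} hold. If $x_k\to x^*$ and
$\A[x_k]>\varepsilon>0$ along a subsequence, then there is an inward descent
direction at $x^*$.
\end{lemma}

\begin{proof}
Along the subsequence, choose $x_k+d_k\in X_{x_k}^{ibp}$ with
$\ip{\nabla f(x_k)}{d_k}<-\varepsilon$. Since $\|d_k\|\le1$, we may assume that
$d_k\to d$. Then $\ip{\nabla f(x^*)}{d}\le-\varepsilon$, and so $d\ne0$.
Convexity gives $c_i(x_k+td_k)\le-h(td_k)$ for $0\le t\le1$. For each
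sufficiently small $t>0$ we may pass to the limit and obtain
$c_i(x^*+td)\le-h(td)$. For $i\in I(x^*)$, Taylor's formula now yields
\begin{equation}\label{eq:strict}
t\,\ip{\nabla c_i(x^*)}{d}=c_i(x^*+td)+O(t^2)
\le-\varepsilon_b\|d\|^\beta\,t^\beta+O(t^2)\qquad(t\downarrow0).
\end{equation}
The right-hand side is negative for small $t$ because $\beta<2$. Hence $d$ is
an inward descent direction.
\end{proof}

\subsection{Successful iterations}\label{sec:success}

A step of length $\rho$ in an inward descent direction gains a margin of order
$\rho$ in the constraints. This margin exceeds the offset, of order
$\rho^\beta$, which in turn exceeds the model error, of order $\rho^2$.

\begin{lemma}\label{lem:accept}
Suppose that there is an inward descent direction at $x^*\in\mathcal L$. Then
there is a $\delta>0$ such that every iteration with $x_k\in B(x^*,\delta)$ and
$\rho_k\le\delta$ is accepted and has $\alpha_k\ge\delta$.
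\end{lemma}

\begin{proof}
Let $v$ be such a direction, with $\|v\|=1$. By continuity there are constants
$a,G>0$ and a ball $U$ around $x^*$ on which
\[
\|\nabla f\|\le G,\quad \ip{\nabla f}{v}\le-2a,\quad
\ip{\nabla c_i}{v}\le-a\ \ (i\in I(x^*)),\quad
c_i\le-a\ \ (i\notin I(x^*)).
\]
Choose $0<\delta\le\min\{1,a\}$ so small that $B(x^*,2\delta)\subseteq U$ and
that the inequalities marked $\star$ below hold for all $0<\rho\le\delta$. This
is possible because $1<\beta<2$, $q>0$, and $0<\eta_0<1$, and because their
coefficients do not depend on $k$. Now let $x_k\in B(x^*,\delta)$ and
$\rho:=\rho_k\le\delta$, so that the trust region lies in $U$.

We have $c_i(x_k+\rho v)\le-a\rho$ for every $i$. For $i\in I(x^*)$ this
follows from $c_i(x_k)\le0$ and the mean value theorem, and for the other
indices from $\rho\le1$. Therefore
\[
m_k^{c_i}(x_k+\rho v)+h(\rho v)
\le-a\rho+\kappa\rho^2+\varepsilon_b\rho^\beta\lestar0 .
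\]
Thus $\rho v\in D_k$, and
\[
\alpha_k\ge-\ip{g_k^f}{v}\ge2a-\kappa\rho\gestar a\gestar(\rho/\mu)^q .
\]
So $\alpha_k\ge a\ge\delta$, and the iteration passes \texttt{STEP 1}. Whether
or not the trial point is feasible, Assumptions~\ref{ass:models}
and~\ref{ass:step} give
\[
|r_k-1|\le\frac{2\kappa\rho^2}{\mu_1a\rho}\lestar1-\eta_0,
\]
and hence $r_k\ge\eta_0$. It follows that
$G\|s_k\|\ge f(x_k)-f(x_k+s_k)\ge\eta_0\mu_1a\rho$. Since $s_k\in D_k$, we
conclude that for every $i$,
\[
c_i(x_k+s_k)\le\kappa\rho^2-h(s_k)
\le\kappa\rho^2-\varepsilon_b\Big(\frac{\eta_0\mu_1a}{G}\Big)^{\beta}\rho^\beta
\lestar0 .
\]
The iteration therefore passes \texttt{STEP 3} and \texttt{STEP 4} as well.
\end{proof}

\subsection{Proof of convergence}\label{sec:conv}

It remains to show that the iterates cannot accumulate at a point to which
Lemma~\ref{lem:accept} applies.

\begin{lemma}\label{lem:trap}
No accumulation point of $\{x_k\}_k$ has an inward descent direction.
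\end{lemma}

\begin{proof}
Suppose that the accumulation point $x^*$ has one. Take $\delta$ from
Lemma~\ref{lem:accept} and put
$\sigma:=\eta_0\mu_1\min\{\delta,\varepsilon_c,(\delta/\mu)^q\}>0$. Every
accepted iteration with $x_k\in B(x^*,\delta)$ has
$\eta_0\mu_1\alpha_k\ge\sigma$, by Lemma~\ref{lem:accept} if $\rho_k\le\delta$
and by \eqref{eq:accepted} if $\rho_k>\delta$. It therefore satisfies
\begin{equation}\label{eq:decrease}
f(x_k)-f(x_{k+1})\ge\sigma\rho_k\ge\sigma\|x_{k+1}-x_k\| .
\end{equation}
Consider
\[
\Phi_k:=\|x_k-x^*\|+\frac{f(x_k)-f(x^*)}{\sigma}.
\]
The second term is nonnegative, since $f(x_k)$ decreases to $f(x^*)$. A
subsequence of $\{\Phi_k\}_k$ tends to zero, so $\Phi_K\le\delta$ for some $K$.
Whenever $\Phi_k\le\delta$, we have $x_k\in B(x^*,\delta)$ and
$\Phi_{k+1}\le\Phi_k$: a rejected iteration does not move, and for an accepted
one we use \eqref{eq:decrease} and the triangle inequality. By induction,
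$x_k\in B(x^*,\delta)$ for all $k\ge K$.

From iteration $K$ on, Lemma~\ref{lem:accept} allows the radius to decrease
only when it exceeds $\delta$. Hence
$\rho_k\ge\rho_*:=\min\{\rho_K,\omega\delta,\gamma\delta\}$ for all $k\ge K$.
By \eqref{eq:decrease}, each accepted iteration $k\ge K$ lowers $f$ by at least
$\sigma\rho_*$, so there are only finitely many of them. All later iterations
are rejected, and the radii tend to zero geometrically. This contradicts
$\rho_k\ge\rho_*>0$.
\end{proof}

\begin{theorem}[{\cite[Theorem~4.8]{AM}}]\label{thm:main}
Under Assumptions~\ref{ass:smooth}, \ref{ass:models}, \ref{ass:convex},
and~\ref{ass:step}, the iterates of NOWPAC satisfy
\[
\lim_{k\to\infty}\A[x_k]=0 .
\]
\end{theorem}

\begin{proof}
Otherwise $\A[x_k]>\varepsilon>0$ along a subsequence, which we may take to be
convergent because $\mathcal L$ is compact. By Lemma~\ref{lem:direction} its
limit has an inward descent direction, contrary to Lemma~\ref{lem:trap}.
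\end{proof}

\section{Optimality conditions and choice of parameters}\label{sec:discussion}

With the proof complete, we comment on the meaning of the conclusion and on two
of the hypotheses.

\subsection{Multipliers}

Gordan's theorem \cite[Chapter~2]{M} states that, for vectors
$u_1,\dots,u_m\in\R^n$, either some $v$ satisfies $\ip{u_j}{v}<0$ for all $j$,
or $\sum_j\lambda_ju_j=0$ for some $\lambda_j\ge0$ that are not all zero. It
turns Lemma~\ref{lem:trap} into a multiplier rule.

\begin{corollary}\label{cor:kkt}
Under Assumptions~\ref{ass:smooth}, \ref{ass:models}, and~\ref{ass:step}, every
accumulation point $x^*$ of the iterates is a Fritz John point of
\eqref{eq:problem}, that is,
\begin{equation}\label{eq:FJ}
\lambda_0\nabla f(x^*)+\sum_{i\in I(x^*)}\lambda_i\nabla c_i(x^*)=0
\end{equation}
with nonnegative multipliers that are not all zero. If some $d$ satisfies
$\ip{\nabla c_i(x^*)}{d}<0$ for all $i\in I(x^*)$ (the Mangasarian--Fromovitz
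condition), then $\lambda_0>0$, so that $x^*$ is a KKT point. This is the case
whenever $X_{x^*}^{ibp}$ is convex and contains more than one point.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:trap} and Gordan's theorem give \eqref{eq:FJ}. If $\lambda_0=0$,
taking the inner product of \eqref{eq:FJ} with $d$ gives a contradiction. For
the last claim, apply \eqref{eq:strict} to any $d\ne0$ with
$x^*+d\in X_{x^*}^{ibp}$.
\end{proof}

In \cite[Lemma~4.1]{AM}, the zeros of $\A$ are identified with critical points
on the grounds that the convex set $X_x^{ibp}$ has nonempty interior.
Corollary~\ref{cor:kkt} covers that situation. Nonempty interior is inferred
there from \cite[Assumption~2.2]{AM}, whose parts (c)--(e) ask for nonvanishing
constraint gradients, the Abadie condition, and no two opposite active normals.
These conditions alone do not suffice.

\begin{example}\label{ex:cq}
For $x=(\xi_1,\xi_2,\xi_3)$, let $f(x)=\|x\|^2$ and
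$(c_1,c_2,c_3)=(\xi_1,\,\xi_2,\,-\xi_1-\xi_2)$, and use exact models. The
constraints are affine, the three conditions just listed hold, and $X$ is the
$\xi_3$-axis. Adding the three augmented constraints gives $3h(d)\le0$, so
$X_x^{ibp}=\{x\}$ and $D_k=\{0\}$. The algorithm never leaves $x_0=(0,0,1)$.
We have $\A[x_0]=0$, in agreement with Theorem~\ref{thm:main}, but $x_0$ is not
a KKT point.
\end{example}

\subsection{The acceptance threshold and the model update}

The last two examples use $n=r=1$, $f(x)=x^2$, $\mu=1$, and the exactly modeled
constraint $c_1(x)=x-2-\varepsilon_b$. For $|x|\le1$ and $|d|\le1$ we have
$c_1(x+d)+h(d)\le0$. Hence $\A[x_k]=2|x_k|$ and $\alpha_k=|g_k^f|$ as long as
$|x_k|\le1$ and $\rho_k\le1$. Unless stated otherwise, $m_k^f$ is the tangent
line of $f$ at $x_k$, which is fully linear, and
$s_k=-\rho_k\operatorname{sign}(x_k)$ is the step that minimizes it.

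\begin{example}[The threshold $\eta_0$ must be positive]\label{ex:eta}
Let $\eta_0=0<\eta_1$, $x_0=\frac12$, and $\rho_0=1$. All assumptions of
\cite{AM} hold. Every iteration has $\alpha_k=1$ and $r_k=0$, and it is
accepted with an unchanged radius. Thus $x_k=(-1)^k/2$ and $\A[x_k]=1$ for
all~$k$.
\end{example}

\begin{example}[Accuracy is needed after accepted steps]\label{ex:lazy}
Let $x_0=1$, $\rho_0=\omega=\frac14$, $\gamma_{inc}=2$, and
$\eta_0=\eta_1=\frac12$. Suppose that, in violation of
Assumption~\ref{ass:models}, each accepted iteration is followed by a constant
model of $f$. That model has $\alpha_k=0$, so \texttt{STEP 1} rejects, after
which the tangent line is restored. With the tangent line, $x_k\ge\frac12$ and
$\rho_k\le\frac14$ give $\alpha_k\ge1$ and
$r_k=1-\rho_k/(2x_k)\ge\frac34$, so the step is accepted and the radius is
doubled. The accepted steps therefore have lengths
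$\frac14,\frac18,\frac1{16},\dots$, whence $x_k\to\frac12$ and $\A[x_k]\to1$.
The full linearity that \cite[Section~3.2]{AM} prescribes for line~18 of the
original algorithm thus cannot be omitted.
\end{example}

\section{Conclusions}\label{sec:conclusions}

We have derived the convergence theorem for NOWPAC from one inward descent
direction and one monotone quantity. The proof does not use the bounding
functions for the constraint models, the constraint qualifications, the bound
on the model Hessians, or the lower bound on the step length
\cite[Assumptions~2.1, 2.2(c)--(e), 2.3, 3.2(b)]{AM}. It needs no extension of
the models and no convexity of the approximated feasible sets. The restriction
$q<p$ of \cite{AM} is also unnecessary, so the test $\rho_k>\mu\alpha_k$
suggested for practical use in \cite[Section~5]{AM} is covered. The remaining
convexity condition, Assumption~\ref{ass:convex}, serves only to express the
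result in terms of $\A$: the accumulation points are Fritz John points for
every $\varepsilon_b>0$.

\begin{thebibliography}{99}

\bibitem{AMA}
P.-A. Absil, R. Mahony, and B. Andrews,
\emph{Convergence of the iterates of descent methods for analytic cost
functions}, SIAM J. Optim., 16 (2005), pp.~531--547.

\bibitem{AM}
F. Augustin and Y. M. Marzouk,
\emph{NOWPAC: A provably convergent derivative-free nonlinear optimizer with
path-augmented constraints}, arXiv:1403.1931, 2014.

\bibitem{Conejo}
P. D. Conejo, E. W. Karas, L. G. Pedroso, A. A. Ribeiro, and M. Sachine,
\emph{Global convergence of trust-region algorithms for convex constrained
minimization without derivatives}, Appl. Math. Comput., 220 (2013),
pp.~324--330.

\bibitem{CGST}
A. R. Conn, N. I. M. Gould, A. Sartenaer, and Ph.~L. Toint,
\emph{Global convergence of a class of trust region algorithms for optimization
using inexact projections on convex constraints}, SIAM J. Optim., 3 (1993),
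pp.~164--221.

\bibitem{CSV}
A. R. Conn, K. Scheinberg, and L. N. Vicente,
\emph{Introduction to Derivative-Free Optimization}, SIAM, Philadelphia, 2009.

\bibitem{HR}
M. Hough and L. Roberts,
\emph{Model-based derivative-free methods for convex-constrained optimization},
SIAM J. Optim., 32 (2022), pp.~2552--2579.

\bibitem{LMZ}
J. Larson, M. Menickelly, and L. Zebiane,
\emph{A feasible direction method with active-set identification for
derivative-free optimization}, arXiv:2610.17101, 2026.

\bibitem{M}
O. L. Mangasarian,
\emph{Nonlinear Programming}, McGraw-Hill, New York, 1969.

\bibitem{NW}
J. Nocedal and S. J. Wright,
\emph{Numerical Optimization}, 2nd ed., Springer, New York, 2006.

\bibitem{TV}
D. M. Topkis and A. F. Veinott, Jr.,
\emph{On the convergence of some feasible direction algorithms for nonlinear
programming}, SIAM J. Control, 5 (1967), pp.~268--279.

\bibitem{Z}
G. Zoutendijk,
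\emph{Methods of Feasible Directions}, Elsevier, Amsterdam, 1960.

\end{thebibliography}
\end{document}
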